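# Mixed Equilibria in Financial Network Games with Fixed Seniorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a clearing game, banks decide how to divide their assets among their creditors. If the seniorities of some banks are fixed in advance, pure Nash equilibria can be absent. We ask whether randomization restores equilibrium. Nash's theorem does not apply, since thresholds are real numbers and utilities are discontinuous.

For threshold proportional and threshold edge-ranking strategies, mixed $\varepsilon$-equilibria exist for every $\varepsilon>0$. Exact equilibria behave very differently. For threshold proportional strategies with any fixed number $k\ge3$ of installments, mixed Nash equilibria can be absent, and their existence is undecidable. More precisely, the problem is $\Sigma^1_1$-complete. This holds even if only two banks have a choice and the only senior creditor is a single outside depositor. Both results apply to minimal and to maximal clearing.

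## 1 Introduction

A bank that cannot pay all its debt still cares about whom it pays, because some payments travel through the financial network and return as income. Clearing games [3] capture these incentives in the model of Eisenberg and Noe [6]. Each bank selects a payment function, and the network settles on a fixed point of these functions. The maximal fixed point models centralized clearing, and the minimal one arises when payments are made step by step [5].

Often the order of payments is partly prescribed by *seniorities*. Hoefer and Wilhelmi [9] showed that this matters for stability. If all banks may split their debts into installments and rank them freely, strong equilibria exist. If some banks have fixed seniorities, there may be no pure Nash equilibrium, and deciding existence is NP-hard.

The usual response to the absence of pure equilibria is to allow randomization. For the earlier variants of clearing games, this raises no question of existence: either there are finitely many strategies [3, 11], or pure equilibria exist anyway. Games with fixed seniorities are different. Installments are chosen from a continuum, and an arbitrarily small payment can start a large circulation of money. We ask whether these games have mixed equilibria, and how hard it is to tell.

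**Results and Contribution.** In Section 3 we show that randomization restores equilibrium up to any positive error, for threshold proportional and threshold edge-ranking strategies. If installments must be multiples of a smallest coin, the game is finite. In every mixed equilibrium of this finite game, a bank gains at most one coin per outgoing edge by deviating to arbitrary real installments. This holds for both minimal and maximal clearing. The error cannot always be removed. We give a small min-clearing game with strict seniorities and no mixed equilibrium.

Section 4 contains the main result. For threshold proportional strategies with any fixed number $k\ge 3$ of installments, existence of a mixed Nash equilibrium is $\Sigma^1_1$-complete, under either form of clearing. Thus it is undecidable, even with an oracle for the halting problem. In comparison, existence of a pure equilibrium for fixed $k$ is a first-order statement over the reals and hence decidable.

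Our instances have only two banks with a strategic choice, and one such bank would not suffice. All other banks pay an outside depositor first, if they owe it anything, and then pay their remaining creditors pro rata. The proof shows that such networks can simulate two-player games with piecewise-linear payoffs. The main difficulty is that a bank has to spend what it earns, so its utility feeds back into the payments that encode its action.

**Related Work.** The closest work is [9], whose model we use. Non-existence and NP-hardness results for pure equilibria with ranking strategies appear in [3], and non-existence for priority-proportional strategies in [11]. Elsinger [7] treats seniorities without strategic choice. For given piecewise-linear payment functions, both extreme clearing states can be computed in polynomial time [4], so evaluating a pure profile in our games is easy. We know of no earlier result on the existence of mixed equilibria with fixed seniorities, and of no undecidability result for clearing games.

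Arithmetic has been implemented in networks with credit default swaps, where it makes clearing PPAD- or FIXP-hard [10, 14]. These networks can also reproduce games such as the Prisoner's Dilemma [13]. Swaps provide negation, which plain debt does not. We replace negation by complemented inputs, as is standard for monotone circuits [8].

Sion and Wolfe [15] gave the classic discontinuous game without a mixed equilibrium. Finite approximations of that game can be misleading [2], in contrast to our Theorem 2. Ummels and Wojtczak [16] used counter machines to prove undecidability of equilibria with payoff constraints in games of infinite duration. Our games have a single round, and the equilibria are unconstrained. We also use two familiar ideas: the simulation of machines by piecewise-affine maps (see, e.g., [12]), and the description of a process by its discounted occupation measure.

## 2 Clearing Games

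**Clearing Games.** We follow [9]. The banks are the nodes of a directed graph $G=(V,E)$ without loops. An edge $e=(v,w)$ of weight $c_e>0$ is a debt of $v$ to $w$. Bank $v$ has external assets $b_v\ge0$, outgoing edges $E^+(v)$, and total debt $c_v^+$. A *sink* is a bank without debt. Input numbers are integers. Our constructions use rationals, which can be scaled to integers. We write $|z|$ for the $\ell_1$-norm and $y^+=\max\{y,0\}$.

A strategy of $v$ is a coordinatewise nondecreasing map $a_v:\mathbb R_{\ge0}\to\prod_{e\in E^+(v)}[0,c_e]$ with $|a_v(t)|=\min\{t,c_v^+\}$. It gives the payments of $v$ when its total assets are $t$. We view $a_v$ as a monotone path and note that it is 1-Lipschitz.

A flow is *feasible* if every bank $v$ pays $a_v(t_v)$, where $t_v$ is $b_v$ plus the inflow of $v$. *Min-clearing* selects the least feasible flow and *max-clearing* the greatest. These flows are the monotone limits obtained by iterating the payment functions, starting from zero payments and from full payments, respectively. The utility $u_v$ is the value of $t_v$ in the selected flow.

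**Thresholds and Seniorities.** Threshold vectors $0=\tau^{(0)}\le\tau^{(1)}\le\dots\le\tau^{(k)}=(c_e)_{e\in E^+(v)}$ divide the debt of $v$ into $k$ installments. A *threshold-$\mathcal M$* strategy passes through these vectors and pays each installment by a rule from a set $\mathcal M$. The set is *suitable* if it offers a monotone rule for every installment. A *threshold proportional* strategy joins consecutive thresholds by straight segments. A *threshold edge-ranking* strategy pays each installment edge by edge, in an order chosen by the bank.

In a game with *fixed seniorities*, each bank is either *free* or *fixed*. Free banks choose their thresholds. A fixed bank has a given ordered partition of its outgoing edges and pays the classes one after another. With proportional payments, it has no choice at all.

A game has *depositor preference* if there is a sink, the *depositor*, with the following property. Each fixed bank has either one class, or two classes of which the senior one is a single edge to the depositor.

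**Example 1.** Bank $v$ has external assets 1 and owes 2 to $w$. Bank $w$ has no external assets, a senior debt of $c$ to the depositor, and a junior debt of 1 to $v$. If $c<1$, then $t_v=2$. If $c>1$, then $t_v=1$. If $c=1$, every $t_v\in[1,2]$ is feasible. A payment to $w$ by a third bank effectively lowers $c$. Hence utilities are discontinuous under both forms of clearing. ∎

**Mixed Strategies.** A mixed strategy is a Borel probability distribution over the strategies of a bank. Banks draw independently, and then the network clears. Utilities are measurable, being limits of continuous functions of the strategies. A profile is an *$\varepsilon$-equilibrium* if no bank can raise its expected utility by more than $\varepsilon$. For $\varepsilon=0$ it is a *mixed (Nash) equilibrium*.

## 3 Existence of Mixed Equilibria

### 3.1 Approximate Equilibria

**Theorem 2.** *Consider a min- or max-clearing game with fixed seniorities and threshold proportional or threshold edge-ranking strategies, for any $k\ge2$. Restrict all thresholds to multiples of $1/n$. Every mixed equilibrium of this finite game is a $(d_{\max}/n)$-equilibrium of the original game, where $d_{\max}$ is the largest out-degree. In particular, $\varepsilon$-equilibria with finite support exist for all $\varepsilon>0$.*

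We first describe the network as seen by one bank $v$. Fix the strategies of all other banks. For a payment vector $z$ of $v$, delete the edges in $E^+(v)$ and add each $z_e$ to the external assets of the head of $e$. Let $F(z)$ be the inflow of $v$ in the minimal (respectively, maximal) clearing state of this modified network. Call $\ell(z)=|z|-F(z)$ the *loss*.

**Lemma 3.** *The loss is continuous and nondecreasing. For a strategy $a$ of $v$, the utility $u_v$ is the smallest (min-clearing) or largest (max-clearing) zero of the nondecreasing function*
$$\gamma_a(t)=t-b_v-F(a(t))=\ell(a(t))+(t-c_v^+)^+-b_v .$$

*Proof.* By the iteration in Section 2, all assets in the modified network are nondecreasing in $z$. Hence so are $F(z)$ and the surplus $(t_w-c_w^+)^+$ of every bank $w\neq v$. By conservation of money, these surpluses sum to $\ell(z)+\sum_{w\ne v}b_w$. Thus $F$ and $\ell$ are both nondecreasing. They sum to $|z|$, so both are 1-Lipschitz.

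Every zero of $\gamma_a$ extends to a feasible flow of the original network. Conversely, the clearing state restricts to a feasible flow of the modified network for $z=a(u_v)$. This gives $\gamma_a(u_v)\ge0$ for min-clearing and $\gamma_a(u_v)\le0$ for max-clearing. Since $\gamma_a(0)\le 0$ and $\gamma_a(t)\to\infty$, the claim follows. ∎

*Proof of Theorem 2.* All strategies of fixed banks are available in the finite game. Let $a$ be a strategy of a free bank $v$. Obtain $a'$ by rounding all thresholds down to multiples of $1/n$, keeping any rankings.

For each $t\le c_v^+$, there is a point $a'(t')\le a(t)$ with $t-d_{\max}/n\le t'\le t$. For proportional payments, take the same convex combination of the rounded thresholds. For edge-ranking payments, round $a(t)$ down in every coordinate. For $t>c_v^+$, put $t'=t$. In all cases, Lemma 3 gives $\gamma_{a'}(t')\le\gamma_a(t)$.

Apply this at $t=u_v(a,a_{-v})$ for max-clearing, and at all $t<u_v(a,a_{-v})$ for min-clearing. We obtain
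$$u_v(a',a_{-v})\ge u_v(a,a_{-v})-d_{\max}/n .$$
The strategy $a'$ does not depend on $a_{-v}$, so the inequality also holds in expectation. The finite game has an equilibrium by Nash's theorem. ∎

### 3.2 Exact Equilibria

With a single strategic bank, the discontinuities do no harm.

**Proposition 4.** *Every min- or max-clearing game with threshold proportional strategies, $k\ge3$, and one free bank $v$ has a pure Nash equilibrium.*

*Proof.* We need a best strategy for $v$. Under max-clearing, $u_v$ is a decreasing limit of continuous functions on the compact set of thresholds, so it attains its maximum.

For min-clearing, let $S=\{z:\ell(z)<b_v\}$, which is closed downwards. If $S$ is empty or contains the vector of full payments, all strategies have the same utility. Otherwise, $a$ has utility $\sup\{t:a(t)\in S\}$.

The other banks use fixed piecewise-linear payment functions. By quantifier elimination for linear inequalities, $S$ is a finite union of convex sets. Let $z^*$ maximize $|z|$ over the closure of $S$. Then $S$ contains $(1-\lambda)z'+\lambda z^*$ for some $z'$ and all $\lambda\in[0,1)$. Replacing $z'$ by its coordinatewise minimum with $z^*$, we may assume $z'\le z^*$. The thresholds $z',z^*$ achieve the optimal utility $|z^*|$. ∎

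Against randomizing opponents, a best response can fail to exist.

**Proposition 5.** *For every suitable $\mathcal M$ and every $k\ge3$, there is a min-clearing game with three free banks and no mixed equilibrium, in which every seniority class is a single edge.*

*Proof.* The free banks $p,q,v$ have external assets $9,9,1$, and no other bank has any. Bank $p$ owes 18 to each of two *gates* $p_1,p_2$, and $q$ owes 18 to each of two gates $q_1,q_2$. Bank $v$ owes 2 to each of $h_1,h_2$. The fixed banks pay in the following orders.

- Each gate pays 3 to a sink, then three unit edges, then 2 to another sink, and finally 10 back to its own debtor $p$ or $q$. The unit edges of $p_i$ lead to $m_{i1},m_{i2},h_i$. Those of $q_j$ lead to $m_{1j},m_{2j}$ and a third sink.
- Bank $m_{ij}$ pays 1 to a sink. Then it pays 1 to $p$ if $i=j$, and 1 to $q$ otherwise.
- Bank $h_i$ pays 1 to a sink and then 2 to $v$.

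Bank $p$ receives at most 2 from the banks $m_{ij}$. So its payments satisfy $\min\{z_1,8\}+\min\{z_2,8\}\le11$ in every feasible flow. Say that a strategy has *type $i$* if its path contains a point with $z_i>8$ and $z_{3-i}\le3$. A strategy without a type gets nothing back from the gates and earns at most 11. Paying gate $i$ first earns at least 19. Hence only typed strategies occur in an equilibrium.

A strategy of type $i$ has $z_{3-i}\le3$ in every feasible flow. Before the defining point this follows from monotonicity, and after it from the inequality above. Since $t_p\ge9$, we also have $z_i\ge6$. So $p_i$ pays all its unit edges, and $p_{3-i}$ pays none. The same arguments apply to $q$.

Thus $p$ receives one additional unit if the types agree, and $q$ receives it otherwise. Apart from this unit, each earns at most 19, and each can earn 19 with either type. This is matching pennies, so in equilibrium the type of $p$ is uniform.

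Let $t_j$ be the first asset level at which $v$ has paid 1 to $h_j$. If $p$ has type $i$, then $v$ receives $z_i+(z_{3-i}-1)^+$ in return for payments $z$, and min-clearing gives it utility $t_{3-i}$. Its expected utility is therefore $(t_1+t_2)/2$.

Suppose $t_1\le t_2$. Then $t_1\le2$ and $t_2\le3$, and $t_1=2$ forces $t_2=2$. So the expected utility is below $5/2$. The thresholds $(0,1-\delta)$ and $(2,1-\delta)$ yield $(5-\delta)/2$ for every $\delta\in(0,1)$. Hence $v$ has no best response. ∎

## 4 Deciding Existence of Mixed Equilibria

A decision problem is in $\Sigma^1_1$ if it can be expressed as the existence of an infinite sequence of integers with an arithmetical property. A $\Sigma^1_1$-hard problem lies outside the arithmetical hierarchy.

**Theorem 6.** *Fix $k\ge3$ and either min- or max-clearing. Deciding whether a game with fixed seniorities and threshold proportional strategies has a mixed Nash equilibrium is $\Sigma^1_1$-complete. Hardness holds for games with two free banks and depositor preference.*

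The proof has four parts. We first let fixed banks evaluate piecewise-linear functions. We then use them to simulate a class of two-player games. Next we encode computations by probability distributions. Finally, we build a game that has an equilibrium exactly if a given machine has a recurring computation.

### 4.1 Payment Formulas

A function is *piecewise linear* (PL) if it is built from rational affine functions by rational linear combinations and $g\mapsto g^+$. This includes minima and maxima. A *polyhedral* set is a nonempty finite union of rational polytopes. By linear programming duality, the $\ell_1$-distance to such a set is PL.

A *payment formula* is built from variables and nonnegative rational constants. The allowed operations are sums, multiplication by nonnegative rationals, $H\mapsto\min\{H,c\}$, and $H\mapsto(H-c)^+$, where $c\ge0$ is rational. Payment formulas are nonnegative and nondecreasing on nonnegative inputs.

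All multiplications can be moved to the leaves of a formula by rescaling its constants. After this step, the *load* of a variable in a collection of formulas is the sum of its coefficients over all leaves.

**Lemma 7.** *Consider finitely many payment formulas whose variables are the payments $z_e\in[0,c_e]$ of free banks. Suppose every variable has load at most 1. Then there is an acyclic network of fixed banks with depositor preference that receives the payments $z_e$ and pays the value of each formula to a prescribed recipient.*

*Proof.* Create a bank for every node of every formula. A constant leaf holds its value as external assets. Edge $e$ ends in a new bank, which owes $\alpha c_e$ to each leaf $\alpha z_e$ and the rest of $c_e$ to an ordinary sink. These debts form one class, so the leaf receives $\alpha z_e$.

Every node has an edge to its parent, and every root has an edge to its recipient. This edge has weight $c$ at a node $\min\{\cdot,c\}$, and a sufficiently large weight otherwise. A node $(\cdot-c)^+$ also has a senior debt of $c$ to the depositor. Edges of weight 0 are omitted. By induction, each node passes on its value. ∎

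The *code* of $x\in[0,1]^d$ is $\hat x=(x,\mathbf 1-x)\in[0,1]^{2d}$.

**Lemma 8.** *For every PL function $g$ on $[0,1]^d$, one can compute a payment formula $H$ and a constant $C\ge0$ with $H(\hat x)=g(x)+C$ for all $x$.*

*Proof.* We treat $g$ and $-g$ together by induction. For affine functions, replace $-x_j$ by $1-x_j$. Linear combinations are immediate. If $H(\hat x)=C+g(x)$ and $H'(\hat x)=C'-g(x)$, then $(H-C)^+$ equals $g^+$ on codes, and $\min\{H',C'\}$ equals $C'-g^+$. ∎

### 4.2 Simulation of Betting Games

A *betting game* $\Gamma$ has polyhedral action sets $X_1,X_2\subseteq[0,1]^d$ and PL payoffs $g_1(x_1,x_2)$ and $g_2(x_1,x_2)$. Player 2 has an action $\bot\in X_2$ with $g_1(x_1,\bot)\le g_1(x_1,x_2)$ for all $x_1\in X_1$ and $x_2\in X_2$.

Player 1 has one further action $*$, the *bet*. It is described by PL functions $g_*$ and $\psi$, a rational $\theta\in(0,1)$, and a *stake* $\Lambda>0$. If player 1 bets, player 2 gets $g_*(x_2)$. The bet is *won* if $\psi(x_2)>0$ in the case of min-clearing, and if $\psi(x_2)\ge0$ in the case of max-clearing. Player 1 gets $(1-\theta)\Lambda$ if it is won and $-\theta\Lambda$ otherwise.

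**Proposition 9.** *Given all data of a betting game $\Gamma$ except the stake, one can compute a stake $\Lambda\ge100$ and a clearing game with two free banks and depositor preference. For threshold proportional strategies with any $k\ge3$, they have the following properties.*

*(a) If $\Gamma$ has a mixed equilibrium, so does the clearing game.*

*(b) If the clearing game has a mixed equilibrium, then $\Gamma$ has a mixed profile $(\mu_1,\mu_2)$ such that:*

- *(b1) For $\mu_i$-almost every action of player $i$, switching to an action in $X_i$ gains at most $1/2$.*
- *(b2) Almost every action of player 1 earns at least $\Lambda\,(\mu_2(\psi\ge1)-\theta)$.*
- *(b3) If $\mu_2(\bot)>0$, then $\mu_2$ is a best response to $\mu_1$. If $\mu_1(*)>0$, then $\mu_1$ is a best response to $\mu_2$.*

The slack in (b1) and (b2) comes from threats. A bank may plan to cut its payments at asset levels that occur only after its opponent deviates. Part (b3) reflects that these threats disappear if the lowest relevant asset level already occurs in equilibrium.

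**Formulas.** Each free bank will emit a *signal* in $[0,1]^{2d}$. The code of the bet is $\hat *=0$. We construct payment formulas $H_i(\xi,\eta)$, where $\xi$ is the signal of bank $i$ and $\eta$ that of its opponent.

By Lemma 8, there are formulas $H_1^0,G,G_*,\Psi$ that equal $g_1,g_2,g_*,\psi$ on codes, up to a common constant. Let $K$ bound $G$ and $G_*$ on all signals. With $\kappa=\eta_1+\eta_{d+1}$, put
$$H_2^0(\xi,\eta)=\big(G(\xi,\eta)+K\kappa-K\big)^++\min\{G_*(\xi)+K\kappa,\,K\}.$$
This equals $G+K$ if $\eta$ is the code of a point, and $G_*\le K$ if $\eta=0$.

Let $L$ be a Lipschitz constant of $H_1^0$ and $H_2^0$. Obtain $H_i$ by adding to $H_i^0$ a formula in $\xi$ that represents $-(2L+1)\operatorname{dist}(\cdot,X_i)$ as in Lemma 8. After adding constants, there is a $C\ge0$ such that, for $x_1\in X_1$ and $x_2\in X_2$,
$$\begin{aligned}H_1(\hat x_1,\hat x_2)&=g_1(x_1,x_2)+C, & \Psi(\hat x_2)&=\psi(x_2)+C,\\ H_2(\hat x_2,\hat x_1)&=g_2(x_1,x_2)+C+K, & H_2(\hat x_2,\hat *)&=g_*(x_2)+C.\end{aligned}\tag{1}$$
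By the choice of $\bot$ and $K$,
$$H_1(\hat x_1,\hat x_2)\ge H_1(\hat x_1,\hat\bot),\qquad H_2(\hat x_2,\hat x_1)\ge H_2(\hat x_2,\hat *).\tag{2}$$
Finally, let $x\in X_i$ be a nearest point to $y\in[0,1]^d$. Since $|\hat x-\hat y|=2|x-y|$, every signal $\eta$ satisfies
$$H_i(\hat x,\eta)\ge H_i(\hat y,\eta)+|x-y|.\tag{3}$$

Let the integer $N\ge1$ bound the values of $H_1,H_2,\Psi$ on all signals, as well as the sum of the loads of their variables. Then all three formulas are $N$-Lipschitz. Set
$$\varepsilon=\frac1{100dN^2},\quad b=3d,\quad T=2b+\frac{3d}2-2,\quad \beta=\frac{T+2\varepsilon C-b}{\theta},\quad\Lambda=\frac{\beta}{2\varepsilon}.$$
Note that $T>b$ and $\Lambda\ge100$.

**Network.** The free banks 1 and 2 have external assets $b$. Each has $2d$ *signal edges* of weight 2 and a *filler edge* of weight $4b+\beta$. Bank 1 also has a *bet edge* of weight $4b+\beta$.

In a payment vector $z$, denote the payments on these edges by $z_1,\dots,z_{2d}$, by $m$, and by $r$, where $r=0$ for bank 2. Let $\bar z_j=z_j+z_{d+j}$ for $j\le d$. Define the signal and the *basic return* of $z$ by
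$$\xi(z)=\big((z_j-1)^+\big)_{j\le2d},\qquad R(z)=\frac m2+\sum_{j=1}^d\Big(\frac{\bar z_j}4+\frac{\min\{\bar z_j,3\}}2\Big).$$
If bank $i$ pays $z$ and its opponent signals $\eta$, then bank $i$ receives
$$P_i=\big(R(z)+\varepsilon H_i(\xi(z),\eta)-1\big)^+ .$$
Bank 1 additionally receives
$$Q=\min\big\{\beta,\ (r+\varepsilon\Psi(\eta)-b-\varepsilon C)^+\big\}.$$
The loads are at most $3/4+\varepsilon N$ for signal edges, $1/2$ for filler edges, and 1 for the bet edge. So Lemma 7 supplies the fixed banks. Feasible flows correspond to the solutions of $t_1=b+P_1+Q$ and $t_2=b+P_2$.

**Two Kinds of Strategies.** Let $z^\circ=|z|-r$. Since $R(z)\le\frac34z^\circ$ and $\varepsilon N\le\frac14$, we have
$$P_i\le\tfrac34(z^\circ-1)^+,\qquad Q\le(r-b+1)^+.\tag{4}$$
In a feasible flow, bank 1 has $|z|\le t_1$, that is, $(z^\circ-P_1)+(r-Q)\le b$. By (4), it cannot have both $z^\circ>1$ and $r\ge b-1$.

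Call a strategy of bank 1 *speculative* if $r\ge b-1$ at asset level $b$. All other strategies of both banks are *regular*. A regular strategy of bank 1 has $z^\circ>1$ at level $b$. Since $t_1\ge b$, monotonicity and (4) imply the following in every feasible flow:

- If bank 1 is speculative, then $z^\circ\le1$, its signal is $0$, and $P_1=0$.
- If bank 1 is regular, then $r<b-1$ and $Q=0$.

Hence, if bank $i$ uses a regular strategy $a$ and faces the signal $\eta$, its assets are a fixed point of
$$\varphi_a(t,\eta)=b+\big(R(a(t))+\varepsilon H_i(\xi(a(t)),\eta)-1\big)^+ .$$
This map is $\frac78$-Lipschitz in $t$ and $\varepsilon N$-Lipschitz in $\eta$. So it has a unique fixed point $t_a(\eta)$, which is $8\varepsilon N$-Lipschitz in $\eta$.

Define the *response* $S_a(\eta)=\xi(a(t_a(\eta)))$, and put $S_a\equiv0$ for speculative $a$. In every feasible flow, each signal is the response to the other one. Moreover,
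$$|S_a(\eta)-S_a(\eta')|\le8\varepsilon N\,|\eta-\eta'|.\tag{5}$$

For a regular strategy, (4) gives $t_i\le b+\frac34t_i$. Thus $t_i\le4b$ and $|z|=t_i$. With $D=2r+\sum_j|\bar z_j-3|$, we can write $R(z)=t_i/2+3d/4-D/4$. Therefore
$$t_i=b\qquad\text{or}\qquad t_i=T-D/2+2\varepsilon H_i(\xi(z),\eta).\tag{6}$$

**Canonical Strategies.** For $x\in X_i$, the *canonical* strategy $a^x$ has three installments. It first pays $\mathbf 1+\hat x$ on the signal edges, which costs exactly $b$. Then it pays the filler edge in full, and then the rest. It is regular, and at all levels in $[b,4b]$ it has signal $\hat x$, $D=0$, and $R>1$. So it earns $T+2\varepsilon H_i(\hat x,\eta)$.

The canonical strategy $a^*$ of bank 1 first pays the bet edge in full. Against any speculative strategy, bank 2 signals $\eta=S_{a_2}(0)$. With $\pi=\Psi(\eta)-C$, the equation of bank 1 under $a^*$ is
$$t_1-b=\min\{\beta,(t_1-b+\varepsilon\pi)^+\}.$$
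Its only solution is $b+\beta$ if $\pi>0$, and $b$ if $\pi<0$. If $\pi=0$, every $t_1\in[b,b+\beta]$ is feasible. Thus $a^*$ earns $b+\beta$ if $\pi>0$ (min-clearing) or $\pi\ge0$ (max-clearing), and $b$ otherwise.

By (1) and the choice of $\beta$ and $\Lambda$, a canonical profile gives bank $i$ the utility
$$T+2\varepsilon C+2\varepsilon\cdot(\text{payoff of player } i\text{ in }\Gamma),\tag{7}$$
except that bank 2 gets an additional $2\varepsilon K$ if player 1 does not bet. This term does not depend on the action of player 2, so we ignore it.

**Decoding.** We assign an action to every strategy. A speculative strategy is decoded as $*$.

Along a regular strategy, each $\bar z_j$ grows continuously from 0 to 4. When $\bar z_j=3$, we have $(z_j,z_{d+j})=(1+y_j,2-y_j)$ for a unique $y_j\in[0,1]$. By monotonicity, the pair $(z_j,z_{d+j})$ has distance exactly $|\bar z_j-3|$ from this value at every asset level. Hence, at every level,
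$$|\xi(z)-\hat y|\le D.\tag{8}$$
We decode the strategy as the lexicographically first point of $X_i$ nearest to $y$. Decoding is a Borel map, and it sends $a^x$ to $x$.

**Lemma 10.** *Let $a_i$ be decoded as $x$, and let $a_j$ be any strategy of the other free bank. Then $u_i(a^x,a_j)\ge u_i(a_i,a_j)$. If equality holds, bank $i$ signals $\hat x$ in the clearing state of $(a_i,a_j)$.*

*Proof.* Let $a_i$ be speculative. Then it signals $\hat *$, faces the same $\pi$ as $a^*$, and earns at most $b+\beta$. If $\pi<0$, then $t_1-b\le(t_1-b+\varepsilon\pi)^+$ forces $t_1=b$. If $\pi=0$, then $t_1=b$ is feasible, so min-clearing selects it. Thus $a_i$ earns $b$ whenever $a^*$ does.

Now let $a_i$ be regular. If it earns $b$, then $a^x$ is strictly better, because $T>b$. Otherwise the second case of (6) applies. Let $\xi$ and $\eta$ be the signals of $i$ and $j$ in the clearing state. Put $\eta'=S_{a_j}(\hat x)$ and $\rho=|x-y|$.

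By (5) and (8), $|\eta-\eta'|\le8\varepsilon N(D+2\rho)$. Using (3) and (8), the gain from switching to $a^x$ is
$$\begin{aligned}\frac D2+2\varepsilon\big(H_i(\hat x,\eta')-H_i(\xi,\eta)\big)&\ge\frac D2+2\varepsilon\big(\rho-ND-8\varepsilon N^2(D+2\rho)\big)\\&\ge\frac D4+\varepsilon\rho .\end{aligned}$$
If the gain is zero, then $D=\rho=0$, and (8) gives $\xi=\hat x$. ∎

*Proof of Proposition 9.* For (a), replace each action by its canonical strategy. By (7), no canonical deviation is profitable. By Lemma 10, no other deviation is profitable either.

For (b), take a mixed equilibrium of the clearing game, and let $\mu_i$ be the distribution of the decoded action of bank $i$. Almost every strategy played is a best response. So for almost every pair $(a_1,a_2)$, Lemma 10 holds with equality for both banks. Call such a pair *faithful*. In a faithful pair, both signals are the codes of the decoded actions, and the utilities are given by (7).

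Suppose bank $i$ deviates to a canonical strategy $a^{x'}$. Consider a strategy $a_j$ of the opponent, decoded as $x_j$. Almost every $a_j$ belongs to a faithful pair, so $S_{a_j}(\hat x_i)=\hat x_j$ for some action $x_i$. By (5),
$$|S_{a_j}(\hat x')-\hat x_j|\le16\varepsilon Nd .$$
Therefore $H_i$ and $\Psi$ differ from their values in (1) by at most $16\varepsilon N^2d<1/2$. A deviation to $x'\in X_i$ thus realizes its payoff in $\Gamma$ up to $1/2$, on the scale of (7). A deviation to the bet wins whenever $\psi(x_2)\ge1$. No deviation is profitable, so (b1) and (b2) follow.

For (b3), let $w=\bot$ if $i=2$ and $w=*$ if $i=1$, and suppose $\mu_i(w)>0$. Then almost every $a_j$ forms a faithful pair with a strategy decoded as $w$. We claim that $S_{a_j}(\hat x')\ge\hat x_j$ for every action $x'$ of player $i$.

This is trivial if $a_j$ is speculative. Otherwise, $a_j$ signals $\hat x_j$ at level $t^0=t_{a_j}(\hat w)$. By (2),
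$$\varphi_{a_j}(t^0,\hat x')\ge\varphi_{a_j}(t^0,\hat w)=t^0 .$$
Since $\varphi_{a_j}$ is a contraction in $t$, we get $t_{a_j}(\hat x')\ge t^0$. The claim follows because $a_j$ is monotone.

As $H_i$ and $\Psi$ are nondecreasing, every canonical deviation now realizes at least its payoff in $\Gamma$. Hence $\mu_i$ is a best response. ∎

### 4.3 Distributions and Computations

Let $\Delta\subseteq[0,1]^n\times[0,1]^n$ be polyhedral, and let $\omega_0\in[0,1]^n$ be a starting point. A random pair $(\omega,\omega')\in\Delta$ is *consistent* if
$$\operatorname{law}(\omega)=\tfrac12\delta_{\omega_0}+\tfrac12\operatorname{law}(\omega'),\tag{9}$$
where $\delta_{\omega_0}$ is the point mass at $\omega_0$. Every infinite $\Delta$-path $\omega_0,\omega_1,\dots$ yields a consistent pair: take $(\omega_m,\omega_{m+1})$ with probability $2^{-m-1}$.

An opponent can check consistency by choosing an *audit* $(\zeta,\zeta')\in[-1,1]^{2n}$. The audit is *trivial* if $\zeta=\zeta'$.

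**Lemma 11.** *There is a PL function $A(\omega,\omega';\zeta,\zeta')$ with $|A|\le1/2$ that vanishes on trivial audits. For a consistent pair, $\mathbb E A=0$ for every audit. For an inconsistent pair, $\mathbb EA>0$ for some audit.*

*Proof.* Let $e(\omega,\zeta)=(\min_j(\omega_j-\zeta_j))^+$, where $j$ ranges over the coordinates. Put
$$h(\zeta)=2e(\omega,\zeta)-e(\omega_0,\zeta)-e(\omega',\zeta),\qquad A=\big(h(\zeta)-h(\zeta')\big)/8 .$$
Then $|h|\le2$, and (9) implies $\mathbb Eh\equiv0$.

Conversely, suppose $\mathbb EA\le0$ for all audits. Then $\mathbb Eh$ is constant, and it is zero because $h(\mathbf 1)=0$. For $\zeta\in[-1,1)^n$, the right derivative of $-e(\omega,\cdot)$ in direction $\mathbf 1$ is the indicator that $\omega>\zeta$ in all coordinates. By dominated convergence, both sides of (9) agree on these orthants. The orthants determine a measure on $[0,1]^n$, so (9) holds. ∎

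We use two relations. The first is $\{(y,y/2):y\in[0,1]\}$ with starting point 1. Iterating (9) shows that its only consistent distribution is
$$\Pr[y=2^{-m}]=2^{-m-1},\qquad m=0,1,\dots\tag{10}$$

The second describes a nondeterministic two-counter machine. Such a machine has finitely many states. Its transitions can increment a counter, decrement a positive counter, or test whether a counter is zero. It starts in state $\ell_0$ with empty counters. A computation is *recurring* if it visits $\ell_0$ infinitely often. Deciding whether a given machine has a recurring computation is $\Sigma^1_1$-hard [1]. We add a transition from $\ell_0$ to a new state that only loops. This does not change the answer, and it guarantees an infinite computation.

Identify the states with distinct rationals in $[0,1]$. We encode state $\ell$ with counters $n_1,n_2$ as $\omega=(\ell,2^{-n_1},2^{-n_2},w)$, where $w=w(\omega)\in[0,1]$ is a *timer*. Let $\omega_0=(\ell_0,1,1,0)$.

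The relation $\Delta$ has one polytope per transition, in which both states are fixed. An increment halves the counter coordinate, and a decrement doubles it. A test requires it to be 1 or at most $1/2$, according to the outcome. Unchanged counters are copied. If the old state is $\ell_0$, the new timer is arbitrary. Otherwise we require $w'=2w$.

**Lemma 12.** *The relation $\Delta$ has a consistent pair. If the machine has a recurring computation, there is one with $\Pr[w(\omega)>0]=1/2$. Otherwise, all consistent pairs have $\Pr[w(\omega)>0]<1/2$.*

*Proof.* Any infinite computation with timer 0 is a $\Delta$-path. Given a recurring computation, set the timer at each step $m\ge1$ to $2^{-j}$, where $j\ge0$ is the number of steps until the state is next $\ell_0$. This is a $\Delta$-path on which only $\omega_0$ has timer 0.

Conversely, let a consistent pair have $\Pr[w(\omega)>0]\ge1/2$. By (9), $w(\omega')>0$ almost surely. Let $\Pi$ be a regular conditional distribution of $\omega'$ given $\omega$, and run the Markov chain with kernel $\Pi$ from $\omega_0$. Iterating (9) gives $\operatorname{law}(\omega)\ge2^{-m-1}\delta_{\omega_0}\Pi^m$ for all $m$. So the law of each step of the chain is absolutely continuous with respect to that of $(\omega,\omega')$.

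Almost surely, the chain is therefore a $\Delta$-path with positive timers after the start. Such a path encodes a computation. A positive timer cannot double forever within $[0,1]$, so the computation is recurring. ∎

### 4.4 Proof of Theorem 6

**The Betting Game.** Given a machine, we define a betting game $\Gamma$. Each player can *exit* or be *active*, and player 1 can also bet.

- An active player 1 chooses a pair $(y,y/2)$ and an audit for $\Delta$.
- An active player 2 chooses a pair $(\omega,\omega')\in\Delta$, an audit for the pair of player 1, and two numbers $x\in[0,1]$ and $s\in[-1,1]$.

Let $Z\in[-1,1]$ be the value $A$ of the audit of player 1 minus that of the audit of player 2. By Lemma 11, either player can enforce $\mathbb EZ=0$ by using a consistent pair and a trivial audit.

Put $(\sigma,\theta)=(1,\frac14)$ for min-clearing and $(\sigma,\theta)=(-1,\frac34)$ for max-clearing. Let $\chi=\min\{s,\,x+w(\omega)\}$ if player 2 is active, and $\chi=-1$ if it exits. Set $\psi=\sigma\chi$. In both cases, the bet has expected payoff
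$$\sigma\Lambda\big(\Pr[\chi>0]-\tfrac14\big).\tag{11}$$
The other payoffs are as follows, with that of player 1 listed first.

| | 2 is active | 2 exits |
|---|---|---|
| **1 is active** | $2+Z,\quad -Z+2\sigma(x+s)-(x-y)^+$ | $-2,\quad -10$ |
| **1 exits** | $12,\quad 0$ | $-12,\quad 10$ |
| **1 bets** | see (11), $\quad-2\sigma(x+s)$ | see (11), $\quad-10$ |

To fit the definition of a betting game, rescale all coordinates to $[0,1]$ and pad with zeros. Add a flag coordinate that is 1 on active actions, and represent exit by the zero vector. The entries of the table combine into PL functions: take the maximum over all cases, after subtracting from each a large multiple of the distance to its flag values. The same applies to $\psi$. The exit of player 2 serves as $\bot$.

We apply Proposition 9 and show that the resulting clearing game has a mixed equilibrium if and only if the machine has a recurring computation. Let $p$ be the probability that player 2 exits. Let $q_a,q_e,q_*$ be the probabilities that player 1 is active, exits, and bets.

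**From Computations to Equilibria.** Suppose there is a recurring computation. Take $p=q_e=1/2$ and $q_a=q_*=1/4$. Active players use trivial audits and consistent pairs. Player 2 chooses its pair with $\Pr[w(\omega)>0]=1/2$, and sets $x=0$ and $s=1$.

Then $\Pr[\chi>0]=1/4$, and every action of player 1 earns 0. Player 2 earns 0 by exiting and $-\frac14\mathbb E(x-y)^+$ by any active action. So this is an equilibrium of $\Gamma$, and Proposition 9(a) applies.

**From Equilibria to Computations.** Suppose the clearing game has a mixed equilibrium, and take the profile from Proposition 9(b). Player 2 earns $10q_e-10(1-q_e)$ by exiting. Its active actions earn at most $6(1-q_e)$ in absolute value. The part of their payoff that depends on $x$ and $s$ is
$$\lambda(x+s)-q_a\,\mathbb E\big[(x-y)^+\mid\text{1 is active}\big],\qquad\text{where }\lambda=2\sigma(q_a-q_*).\tag{12}$$
The second term is absent if $q_a=0$.

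*Step 1: $p>0$.* Suppose $p=0$. Then player 1 earns 12 by exiting and at most 3 when active, so $q_a=0$ by (b1). For player 2, (b1) gives $6q_*\ge10-20q_*-\frac12$, so $q_*>1/3$.

By (b1) and (12), $x+s$ is almost surely within $3/4$ of its optimal value. For $\sigma=1$ this implies $s<0$, and for $\sigma=-1$ it implies $x,s>0$. In both cases the bet is almost surely lost. So player 1 uses an action of negative payoff although exit earns 12. This contradicts (b1).

By (b3), player 2 plays a best response. In particular, almost all its active actions maximize (12).

*Step 2: $0<q_e<1$ and $p\le21/40$.* If $q_e=0$, exit earns player 2 only $-10<-6$, which contradicts $p>0$. So player 1 uses its exit, which earns $12(1-2p)$. Since it can enforce $\mathbb EZ=0$, some active action earns at least $2(1-2p)$. Now (b1) gives $p\le21/40$. Hence player 2 is active with positive probability, which rules out $q_e=1$.

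*Step 3: $q_*>0$.* Otherwise $q_a>0$ and $\lambda=2\sigma q_a$. For $\sigma=1$, the only maximizer of (12) is $x=s=1$, so $\Pr[\psi\ge1]\ge19/40$. For $\sigma=-1$, all maximizers have $s=-1$, so $\Pr[\psi\ge1]=1$. In both cases, (b2) implies that exit earns player 1 at least $\Lambda/5>12$, which is impossible.

By (b3), the profile is an exact equilibrium of $\Gamma$.

*Step 4: $q_a>0$.* Otherwise $\lambda=-2\sigma q_*$. For $\sigma=1$ we get $s=-1$, and so $\Pr[\chi>0]=0$. For $\sigma=-1$ we get $x=s=1$, and so $\Pr[\chi>0]\ge19/40$. By (11), the bet earns at most $-\Lambda/5<-12$. This is worse than exit, which contradicts $q_*>0$.

*Step 5: both pairs are consistent, and $p=1/2$.* Both players are active with positive probability. The pair and the audit of a player enter its own payoff only through $Z$. Conditioned on being active, their distributions therefore form an equilibrium of the zero-sum game $Z$. Both players can enforce 0, so $\mathbb EZ=0$.

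If one pair were inconsistent, the opponent could do strictly better by combining a consistent pair with the audit from Lemma 11. Hence both pairs are consistent. Player 1 is indifferent between being active and exiting, so $2(1-2p)=12(1-2p)$ and $p=1/2$.

*Step 6: the machine has a recurring computation.* Player 1 earns 0, and therefore so does the bet. By (11),
$$\Pr[\chi>0\mid\text{2 is active}]=\tfrac12.\tag{13}$$
By (10), the function $x\mapsto\mathbb E(x-y)^+$ has right derivative 0 at $x=0$, and it is positive for all $x>0$.

If $\lambda>0$, every maximizer of (12) has $s=1$ and $x>0$. If $\lambda<0$, every maximizer has $s=-1$. Both cases contradict (13). So $\lambda=0$, and every maximizer has $x=0$. Now (13) gives $\Pr[w(\omega)>0\mid\text{2 is active}]\ge1/2$, and Lemma 12 yields a recurring computation. This proves hardness.

**Membership.** Encode a mixed profile by a sequence of finitely supported rational distributions over thresholds that converges at rate $2^{-j}$ in Wasserstein distance. Let $u_v^{(m)}$ be the assets of $v$ after $m$ steps of the iteration in Section 2. These are computable functions of the thresholds, with computable Lipschitz constants. Hence two quantities are computable from the encoding: the expectation of $u_v^{(m)}$, and its maximal expectation over all pure deviations of $v$.

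By monotone convergence, the first tends to the expected utility of $v$. The second tends to the supremum of the utilities of all deviations. For the increasing iteration this is an exchange of suprema. For the decreasing iteration it follows from compactness of the set of thresholds.

Being an equilibrium is therefore an arithmetical property of the encoding, and existence is in $\Sigma^1_1$. ∎

**Corollary 13.** *Consider threshold proportional strategies with fixed $k\ge3$, two free banks, and depositor preference. For both min- and max-clearing, there is a game without a mixed equilibrium. There is also a game that has mixed equilibria, but none with a computable encoding.*

*Proof.* For the first claim, use any machine without a recurring computation. If the second claim failed, existence could be expressed by quantifying over programs that compute encodings. The problem would then be arithmetical, which contradicts Theorem 6. ∎

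The hardness proof uses only that strategies are monotone and that the canonical strategies are available. It therefore persists if the two free banks may choose arbitrary monotone payment functions. It does rely on proportional payments by the fixed banks in Lemma 7. We leave open whether max-clearing games with fixed seniorities and threshold edge-ranking strategies always have a mixed equilibrium.
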